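# A Short Regret Analysis for Sparse Linear Bandits with Blocking Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained regret analysis of `BSLB`, the algorithm of Jain et al. (2024) for sparse linear bandits in which no arm may be pulled twice. An integral over level sets replaces chaining, and a deterministic induction replaces the analysis of randomized rounding. We recover their $\widetilde O((1+\beta_k)^2k^{2/3}T^{2/3})$ guarantee for arms in the Euclidean unit ball, under a weaker form of the sample-size assumption made in their proof. That assumption is missing from their statement and cannot be omitted. For arms in the cube $[-1,1]^d$, where the rate is informative, we prove the same guarantee for exactly sparse parameters. For general parameters on the cube, we show that the guarantee is false for every algorithm. We prove it with one additional term, $T$ times the $\ell_1$ norm of the parameter's tail, and show that this term is necessary.

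## 1 Introduction

In a sparse linear bandit, the mean reward of an arm is linear in its $d$ features, and only about $k$ features matter. Hao et al. (2020) showed that regret of order $(kT)^{2/3}$ is attainable on well-conditioned arm sets even when the horizon $T$ is far below $d$. Jain et al. (2024) added a *blocking constraint*, which forbids repeated pulls, and allowed a tail outside the $k$ largest coordinates of the parameter. Their main result, Theorem 3 of that paper, asserts that `BSLB` satisfies

$$
\mathbb E[\mathsf{Reg}(T)]=\widetilde O\big((1+\beta_k)^2\,\mathsf B\big),\qquad \mathsf B:=R^{1/3}\Big(\frac{kT}{\lambda^*}\Big)^{2/3}. \tag{1}
$$

Here $R$ bounds the mean rewards, $\lambda^*$ measures the conditioning of the arms, and $\beta_k$ is the relative size of the tail.

Their argument adapts the chaining proof of Rudelson and Zhou (2013) to sampling without replacement, and refers to that paper for the remaining steps. It then uses Dudley's inequality again to analyze randomized rounding. We analyze the same algorithm with scalar tail bounds and union bounds as the only probabilistic tools.

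The statement of (1) needs care in two places. First, Step 2 of its original proof assumes that the exploration period is at least of order $k/(\lambda^*)^4$. Some assumption of this kind is necessary. Second, the arms are said to lie in a "unit ball". If this ball is Euclidean, then $\lambda^*\le1/d$, and under that assumption (1) is no better than the trivial bound $2RT$. If it is the cube, as in Hao et al. (2020), then (1) is false for general tails. We prove one bound that covers both readings.

**Overview of our Techniques and Contributions.**

1. We prove an $\ell_1$ error bound for the Lasso under sampling without replacement, with sample size nearly linear in $k$ (Theorem 1).
2. We show that the subset chosen by `BSLB` is always within a factor $4$ of optimal (Theorem 2).
3. We deduce a regret bound for every spanning arm set in the cube and every parameter (Theorem 3). Corollary 1 derives (1) from it.
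4. We show that both qualifications to (1) are needed (Theorem 4).

**Technical Challenges.** (A) *Uniform control of the design.* The Lasso error depends on the sample, so the sampled quadratic form must be controlled in all directions at once. We need only a lower bound, up to a constant factor. We can therefore treat each level set of a linear function separately and then integrate, with no need to link approximations at different scales.

(B) *Choice of the exploration set.* `BSLB` already searches all subsets of size $O(d)$. It suffices to show that one of them is good, so the rounding step needs no analysis.

(C) *Blocking during exploitation.* We compare the sums of two sets of arms, which avoids matching arms by rank.

**Notation.** We write $[d]=\{1,\dots,d\}$ and $e_i$ for the standard basis vectors. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. Logarithms are natural, $M$ is the number of arms, and $L=\log(4M)$. The notation $\widetilde O$ suppresses powers of $L$. Arms are counted with multiplicity.

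## 2 Problem Formulation

Let $\mathcal A\subset[-1,1]^d$ be a multiset of $M$ arms spanning $\mathbb R^d$, and let $T\le d\le M$. In round $t$, the learner pulls an unused arm $a_t$ and observes $r_t=\langle\theta,a_t\rangle+\eta_t$. The noise variables are independent, centered and sub-Gaussian, with variance proxy at most $\sigma^2$, where $\sigma>0$. If $\mathcal O$ consists of $T$ arms with the largest means, the regret is

$$
\mathsf{Reg}(T)=\sum_{a\in\mathcal O}\langle\theta,a\rangle-\sum_{t=1}^T\langle\theta,a_t\rangle .
$$

We assume $\theta\ne0$ and put $R=\max_{a\in\mathcal A}|\langle\theta,a\rangle|$, as in the original proof. Thus $0\le\mathsf{Reg}(T)\le2RT$.

Fix $k\in[d]$, and let $S$ index the $k$ largest coordinates of $\theta$ in absolute value. The absolute and relative tails are

$$
\tau_k=\|\theta_{S^c}\|_1,\qquad \beta_k=\tau_k/\|\theta_S\|_1 .
$$

The learner knows neither. For nonempty $\mathcal G\subseteq\mathcal A$, define

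$$
\Lambda(\mathcal G)=\lambda_{\min}\Big(\frac1{|\mathcal G|}\sum_{a\in\mathcal G}aa^\top\Big),\qquad \lambda^*=\max_{\mathcal G}\Lambda(\mathcal G).
$$

The spanning assumption gives $\lambda^*>0$, and taking traces gives $\lambda^*\le1$.

## 3 The Algorithm and Main Results

**Description of BSLB.** The algorithm has a search bound $\hat u$, an exploration period $n\le T$ and a regularization parameter $\rho$.

1. Form one candidate subset by randomly rounding a concave relaxation. Form another by searching all subsets with between $d$ and $\hat u$ arms. Let $\mathcal G$ be the candidate with the larger $\Lambda$, and put $\hat\lambda=\Lambda(\mathcal G)$.
2. Pull $n$ arms of $\mathcal G$ uniformly without replacement. Let $X\in\mathbb R^{n\times d}$ have these arms as rows, and let $r$ be the vector of rewards.
3. Compute
$$
\hat\theta\in\arg\min_{\vartheta}\ \frac1{2n}\|r-X\vartheta\|_2^2+\rho\|\vartheta\|_1,\qquad \rho=4\sigma\sqrt{\frac{\log(2d)}n}. \tag{2}
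$$
4. Pull the $T-n$ unused arms with the largest values of $\langle\hat\theta,a\rangle$.

The loss in (2) is averaged, as in the original analysis, and $\rho$ is the original choice $\sqrt{\log d/n}$ up to a constant depending on $\sigma$. We require only $\hat u\ge8d$. This covers the original choice $\hat u=Cd/(\lambda^l)^{2/3}$, where $C$ is a large constant and $0<\lambda^l\le\lambda^*$.

Complete proofs of the following results are in Appendix B.

### 3.1 Offline Lasso Guarantees Without Replacement

**Lemma 1.** *Let the rows of $X$ be $n$ arms drawn uniformly without replacement from $\mathcal G\subseteq\mathcal A$. With probability at least $1-1/(2d)$, every $h\in\mathbb R^d$ satisfies*

$$
\frac1{|\mathcal G|}\sum_{a\in\mathcal G}\langle a,h\rangle^2\le\frac{20}n\|Xh\|_2^2+\frac{77L^3}n\|h\|_1^2 . \tag{3}
$$

**Theorem 1.** *In the setting of Lemma 1, suppose that $\Lambda=\Lambda(\mathcal G)>0$ and $n\ge5000\,kL^3/\Lambda$. With probability at least $1-1/d$, the estimator (2) satisfies*

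$$
\|\hat\theta-\theta\|_1\le\frac{160\rho k}{\Lambda}+8\tau_k .
$$

*Proof Outline:* Suppose $\|h\|_1=1$. An average of $O(L/u)$ signed basis vectors approximates $h$ well enough to detect the event $\langle a,h\rangle^2\ge u$. A union bound over these averages costs $O(L^2/(nu))$, and integration in $u$ gives (3). Substituting (3) into the basic Lasso inequality gives Theorem 1.

**Insight 1.** Sampling without replacement enters only through the number of draws that land in a fixed set. Also, since (3) holds for every $h$, there is no cone condition to verify for the Lasso error.

### 3.2 Subset Selection by a Single Potential

**Theorem 2.** *Some $\mathcal H\subseteq\mathcal A$ with $d\le|\mathcal H|\le8d$ has $\Lambda(\mathcal H)\ge\lambda^*/4$. Consequently, `BSLB` with $\hat u\ge8d$ always has $\hat\lambda\ge\lambda^*/4$.*

*Proof Outline:* Whiten an optimal subset and select its arms one at a time. Averaging over the unused arms shows that a smoothed minimum eigenvalue can be raised by at least $j/2$ in $j$ steps.

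### 3.3 Online Guarantees: Regret Bound for BSLB

**Theorem 3 (Regret of `BSLB`).** *Run `BSLB` with $\hat u\ge8d$ and*

$$
n=\min\Big\{T,\ \Big\lceil n_1+\frac{5000\,kL^3}{\hat\lambda}\Big\rceil\Big\},\qquad n_1=\Big(\frac{\sigma kT\sqrt L}{R\hat\lambda}\Big)^{2/3}.
$$

*Then, with an absolute implied constant,*

$$
\mathbb E[\mathsf{Reg}(T)]=O\Big(\sigma^{2/3}L^{1/3}\,\mathsf B+L^3R\min\{T,k/\lambda^*\}+T\tau_k\Big). \tag{4}
$$

*Proof Outline:* Exploration costs at most $2Rn$, and exploitation costs at most $2T\|\hat\theta-\theta\|_1$. Apply Theorems 1 and 2.

To recover (1), we use the sample-size condition

$$
R\min\{T,k/\lambda^*\}=\widetilde O(\mathsf B). \tag{H}
$$

The original proof assumes that an exploration period of length $\widetilde O(\mathsf B/R)$ is at least of order $k/(\lambda^*)^4$. This implies (H), because $\lambda^*\le1$. Condition (H) also holds automatically when $R\le\sqrt T$, since the cube of its left side is then at most $R\cdot T\cdot T(k/\lambda^*)^2=\mathsf B^3$.

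**Corollary 1.** *Assume $\sigma=O(1)$ and (H). Then $n=\widetilde O\big((kT/(R\hat\lambda))^{2/3}\big)$, as prescribed by Jain et al., and (1) holds in each of the following cases.*

*(a) The arms lie in the Euclidean unit ball, and $\theta$ is arbitrary.*

*(b) The arms lie in $[-1,1]^d$, and $\tau_k=\widetilde O((1+\beta_k)^2\mathsf B/T)$. This includes every $k$-sparse $\theta$.*

### 3.4 Why the Qualifications Are Necessary

**Theorem 4.** *Let $d\ge2T$ be a power of two, let $M=dT$, and fix any admissible noise distribution.*

*(i) There is an arm set in $\{-1,1\}^d$ with $\lambda^*=1$ such that, for every algorithm and every $\varepsilon\in(0,1]$, some $\theta$ with $R=1+\varepsilon$ and $\beta_1,\tau_1\le\varepsilon$ gives $\mathbb E[\mathsf{Reg}(T)]\ge\varepsilon T/2$.*

*(ii) There is an arm set on the Euclidean unit sphere with $\lambda^*=1/d$ such that, for every algorithm, some $\theta$ with $R=2d^2$ and $\beta_1\le1$ gives $\mathbb E[\mathsf{Reg}(T)]\ge d^2T/2$.*

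Take $k=1$ and $d$ of order $T^2$. In (i) with $\varepsilon=1$, the original sample-size assumption holds and (1) would give $\widetilde O(T^{2/3})$, yet the regret is at least $T/2$. Varying $\varepsilon$ shows that the term $T\tau_k$ in (4) has the right order.

In (ii), (1) would give $\widetilde O(d^{4/3}T^{2/3})$. Hence (H) cannot be omitted from Corollary 1(a).

**Remark 1.** The tail term is lost in step (c) of the cone estimate in the proof of Theorem 1 of Jain et al. That step bounds $\|\hat\theta\|_1$ by the $\ell_1$ norm of $k$ coordinates of $\hat\theta-\theta$. Such a bound fails for every sufficiently accurate estimate of a nonzero parameter.

## 4 Limitations and Future Work

We do not prove (1) without qualification, since Theorem 4 rules this out. Like the original theorem, ours tunes the exploration period using $k$ and $R$, and relies on the exhaustive search in Step 1. If the search is skipped, the same proof gives (4) conditionally on $\mathcal G$, with $\hat\lambda$ in place of $\lambda^*$, provided $\hat\lambda>0$. We have not optimized constants or logarithms. We also leave open how the additional tail term affects `C-BSLB`, the variant for unknown $k$.

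## References

- Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 2021.
- Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.
- H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- J. Bourgain. An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*, 2014.
- P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.
- W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
- B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
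- I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- A. Jain, S. Pal, S. Choudhary, R. Narayanam, H. Chopra and V. Krishnamurthy. Sparse linear bandits with blocking constraints. arXiv:2410.20041, 2024.
- K. Jang, C. Zhang and K.-S. Jun. PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
- I. Kozyrev and A. Osinsky. Subset selection for matrices in spectral norm. arXiv:2507.20435, 2025.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 2012.
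- R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.
- M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory*, 2013.
- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

## Appendix A: Related Work

### A.1 Sparse Bandits

The model and algorithm are due to Jain et al. (2024), who build on the explore-then-commit analysis of Hao et al. (2020). Both analyses depend on Rudelson and Zhou (2013). We know of no other analysis of `BSLB`. Jang et al. (2022) avoid restricted eigenvalues by changing the estimator, in a setting with independent samples, exact sparsity and no blocking. Theorem 4 is a needle-in-a-haystack argument of the kind used for misspecified bandits by Lattimore et al. (2020).

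### A.2 Restricted Eigenvalues and the Lasso

Lower bounds with an $\ell_1$ remainder, as in (3), appear in Raskutti et al. (2010) and Oliveira (2013). At a single level, our proof is Maurey's empirical method (Pisier, 1981), used as in the margin bounds of Schapire et al. (1998).

Decomposition by amplitude also underlies the restricted isometry proofs of Bourgain (2014), Haviv and Regev (2016), and Burstein et al. (2026). Those works obtain sharper, two-sided estimates and coordinate their approximations across levels. Our simplification is that the one-sided estimate follows by integrating the margin bound. The passage from (3) to Theorem 1 is a standard Lasso calculation (Bühlmann and van de Geer, 2011; Negahban et al., 2012).

### A.3 Subset Selection

Up to constants, the existence statement in Theorem 2 is known from Avron and Boutsidis (2013); see also Allen-Zhu et al. (2021). Our proof uses the lower barrier of Batson et al. (2012). The closest argument is that of Kozyrev and Osinsky (2025), who use a single barrier, average over unused vectors, and obtain better constants. We shorten the calculation by maximizing over the position of the barrier. The resulting potential is the dual form of the $\ell_{1/2}$ regularization of Allen-Zhu et al. (2015).

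## Appendix B: Technical Proofs

We use two classical scalar inequalities.

- **Sub-Gaussian tails.** A centered sub-Gaussian variable $Y$ with variance proxy $s^2$ satisfies $\mathbb P(|Y|>t)\le2e^{-t^2/(2s^2)}$. The centered average of $m$ independent variables in $[-1,1]$ has variance proxy $1/m$ (Hoeffding, 1963).
- **Maclaurin's inequality.** If $n$ terms are drawn uniformly without replacement from a list of nonnegative numbers with mean $\mu$, their expected product is at most $\mu^n$.

### B.1 Proof of Lemma 1

Let $P$ and $P_n$ be the uniform distributions on $\mathcal G$ and on the sample. We use the same symbols for their expectations. Note that $L\ge\max\{1,\log(2d),\log n\}$.

**Step 1. A union bound.** Fix $E\subseteq\mathcal G$. Maclaurin's inequality, applied to the numbers $e^{-\mathbf 1_E(a)}$, gives

$$
\mathbb E\,e^{-nP_n(E)}\le\big(1-(1-e^{-1})P(E)\big)^n\le e^{-nP(E)/2}.
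$$

By Markov's inequality, for each integer $m\ge1$ the bound

$$
P(E)\le2P_n(E)+4mL/n \tag{5}
$$

fails with probability at most $e^{-2mL}$.

Put $\epsilon_m=\sqrt{2L/m}$. For each average $g$ of $m$ vectors from $\{\pm e_1,\dots,\pm e_d\}$, with repetition allowed, let

$$
E_{m,g}=\{a\in\mathcal G:|\langle a,g\rangle|\ge2\epsilon_m\}.
$$

There are at most $(2d)^m$ such averages. So (5) holds for all $m$ and all $E_{m,g}$, except with probability

$$
\sum_{m\ge1}(2d)^me^{-2mL}\le\sum_{m\ge1}(4M)^{-m}\le\frac1{2d}.
$$

Fix a sample for which all these bounds hold.

**Step 2. One level.** By homogeneity, assume $\|h\|_1=1$. Put $f(a)=\langle a,h\rangle$, so $|f|\le1$. Given $u\in(0,1]$, choose $m=\lceil18L/u\rceil\le19L/u$. Then $u/10\le\epsilon_m^2\le u/9$.

Let $g$ be the average of $m$ independent vectors, each equal to $\operatorname{sign}(h_i)e_i$ with probability $|h_i|$. Then $\mathbb Eg=h$, and for each arm $a$,

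$$
\mathbb P\big(|\langle a,g\rangle-f(a)|>\epsilon_m\big)\le2e^{-L}=\frac1{2M}.
$$

Hence some realization of $g$ has error at most $\epsilon_m$ on every arm. For this $g$,

$$
\{f^2\ge u\}\subseteq\{|f|\ge3\epsilon_m\}\subseteq E_{m,g}\subseteq\{|f|\ge\epsilon_m\}\subseteq\{10f^2\ge u\}.
$$

By (5),

$$
P(f^2\ge u)\le2P_n(10f^2\ge u)+\frac{76L^2}{nu}.
$$

**Step 3. Integration.** Since $f^2\le1$,

$$
Pf^2\le\frac1n+\int_{1/n}^1P(f^2\ge u)\,du\le20P_nf^2+\frac{1+76L^2\log n}n\le20P_nf^2+\frac{77L^3}n .
$$

This is (3). ∎

### B.2 Proof of Theorem 1

Given $X$, each coordinate of $X^\top\eta/n$ has variance proxy at most $\sigma^2/n$. Thus $\|X^\top\eta/n\|_\infty\le\rho/2$, except with probability $2d\cdot(2d)^{-2}=1/(2d)$. Assume this bound and (3), which hold together with probability at least $1-1/d$.

Put $h=\hat\theta-\theta$ and $q=\|Xh\|_2/\sqrt n$. Comparing the objective (2) at $\hat\theta$ and at $\theta$ gives

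$$
\frac{q^2}2\le\frac\rho2\|h\|_1+\rho\big(\|\theta\|_1-\|\theta+h\|_1\big).
$$

The triangle inequality on $S$ and on $S^c$ gives

$$
\|\theta\|_1-\|\theta+h\|_1\le\|h_S\|_1-\|h_{S^c}\|_1+2\tau_k=2\|h_S\|_1-\|h\|_1+2\tau_k .
$$

Therefore

$$
q^2/\rho+\|h\|_1\le4\|h_S\|_1+4\tau_k . \tag{6}
$$

The left side of (3) is at least $\Lambda\|h\|_2^2\ge\Lambda\|h_S\|_1^2/k$. Taking square roots, we obtain

$$
4\|h_S\|_1\le4q\sqrt{\frac{20k}\Lambda}+4\sqrt{\frac{77kL^3}{\Lambda n}}\,\|h\|_1\le\frac{q^2}\rho+\frac{80\rho k}\Lambda+\frac12\|h\|_1 .
$$

The last step uses the arithmetic–geometric mean inequality and $4\sqrt{77/5000}<1/2$. Substituting into (6) gives $\|h\|_1\le160\rho k/\Lambda+8\tau_k$. ∎

### B.3 Proof of Theorem 2

Take a subset attaining $\lambda^*$. Let $N\ge d$ be its size and $\Sigma\succeq\lambda^*I$ the average of $aa^\top$ over it. If $N\le8d$, we are done. Otherwise, consider its $N$ whitened vectors $v=\Sigma^{-1/2}a$, which satisfy $\sum vv^\top=NI$.

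For a positive semidefinite matrix $H$, define

$$
\Phi(H)=2d+\max_{x<\lambda_{\min}(H)}\big\{x-d\operatorname{tr}(H-xI)^{-1}\big\}.
$$

The maximum is attained, because the expression tends to $-\infty$ at both ends of the interval. We have $\lambda_{\min}(H)\ge\Phi(H)-2d$ and $\Phi(0)=0$, the latter with maximizer $x=-d$.

We claim that for every $0\le j\le N$, some $j$ of the vectors have a sum $H=\sum vv^\top$ with $\Phi(H)\ge j/2$. This holds for $j=0$. Suppose it holds for some $j<N$. Let $x$ be the maximizer for $H$, and put $W=(H-xI)^{-1}\succ0$. Stationarity gives $d\operatorname{tr}W^2=1$, so $\operatorname{tr}W\le1$ by Cauchy–Schwarz. Using the same $x$ for $H+vv^\top$, the Sherman–Morrison formula gives

$$
\Phi(H+vv^\top)\ge\Phi(H)+\frac{d\,v^\top W^2v}{1+v^\top Wv}.
$$

The outer products of the $N-j$ unused vectors sum to $NI-H=(N-x)I-W^{-1}$. Over these vectors, the numerators are nonnegative and sum to

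$$
N-x-d\operatorname{tr}W=N-\Phi(H)+2d(1-\operatorname{tr}W)\ge N-\Phi(H).
$$

The denominators are positive and sum to at most $N-j+N\operatorname{tr}W\le2N-j$. Hence some unused $v$ satisfies

$$
\Phi(H+vv^\top)\ge\Phi(H)+\frac{N-\Phi(H)}{2N-j}\ge\frac j2+\frac{N-j/2}{2N-j}=\frac{j+1}2 .
$$

The second inequality holds because its left side is increasing in $\Phi(H)$. This proves the claim.

At $j=8d$ we obtain $H\succeq2dI$. The corresponding arms satisfy

$$
\frac1{8d}\sum aa^\top=\frac1{8d}\Sigma^{1/2}H\Sigma^{1/2}\succeq\frac\Sigma4\succeq\frac{\lambda^*}4I .
$$

In both cases, the subset found is among those searched in Step 1 of `BSLB`. ∎

### B.4 Proof of Theorem 3 and Corollary 1

Condition on $\mathcal G$. Theorem 2 gives $\hat\lambda\ge\lambda^*/4>0$. In particular $|\mathcal G|\ge d\ge n$, so exploration is feasible. The definition of $n$ gives

$$
Rn\le Rn_1+R\min\Big\{T,\frac{5001\,kL^3}{\hat\lambda}\Big\}=O\Big(\sigma^{2/3}L^{1/3}\mathsf B+L^3R\min\{T,k/\lambda^*\}\Big). \tag{7}
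$$

If $n=T$, the regret is at most $2Rn$ and (4) follows. Assume now that $n<T$.

**Step 1. Regret decomposition.** Choose $\mathcal O'\subseteq\mathcal O$ consisting of $T-n$ unexplored arms. Let $\mathcal C$ be the arms pulled after exploration, and put

$$
z=\sum_{a\in\mathcal O'}a-\sum_{a\in\mathcal C}a .
$$

Then $\|z\|_\infty\le2T$, and the choice of $\mathcal C$ gives $\langle\hat\theta,z\rangle\le0$. The remaining $n$ arms of $\mathcal O$ exceed the $n$ explored arms in total mean reward by at most $2Rn$. Hence

$$
\mathsf{Reg}(T)\le2Rn+\langle\theta-\hat\theta,z\rangle\le2Rn+2T\|\hat\theta-\theta\|_1 .
$$

**Step 2. Estimation.** Since $n<T$, we have $n\ge n_1$ and $n\ge5000\,kL^3/\hat\lambda$, so Theorem 1 applies. Its failure event contributes at most $2RT/d\le2R$ to the expected regret. Moreover,

$$
\frac{320T\rho k}{\hat\lambda}\le\frac{1280Rn_1^{3/2}}{\sqrt n}\le1280Rn .
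$$

Thus $\mathbb E[\mathsf{Reg}(T)\mid\mathcal G]\le1284Rn+16T\tau_k$. Applying (7) and averaging over $\mathcal G$ proves Theorem 3.

**Step 3. The corollary.** Under (H) and $\sigma=O(1)$, (7) gives $n=\widetilde O(\mathsf B/R)$. This is the claimed exploration period, since $\hat\lambda\le\lambda^*$. Part (b) follows directly from (4). In part (a), taking traces gives $\hat\lambda\le1/d\le1/T$. Hence $n=T$, and $\mathsf{Reg}(T)\le2Rn=\widetilde O(\mathsf B)$. ∎

### B.5 Proof of Theorem 4

Let $w_1,\dots,w_d\in\{-1,1\}^d$ be the rows of the Sylvester–Hadamard matrix. They are orthogonal, and each has first coordinate $1$. Take $T$ copies of each row as the arms. The average of $aa^\top$ is $I$, so $\lambda^*=1$.

For $J\in[d]$, put $\theta^J=e_1+\varepsilon w_J/d$. Then

$$
\langle\theta^J,w_i\rangle=1+\varepsilon\mathbf 1\{i=J\},\qquad R=1+\varepsilon,\qquad \beta_1\le\tau_1\le\varepsilon .
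$$

Choose $J$ uniformly at random. Run the algorithm under the parameters $e_1$ and $\theta^J$, with the same noise and internal randomness. The first run is independent of $J$, so it avoids all copies of $w_J$ with probability at least $1-T/d\ge1/2$. On this event the two runs coincide, by induction on the rounds, and the regret under $\theta^J$ equals $\varepsilon T$. Since regret is nonnegative, some $J$ gives expected regret at least $\varepsilon T/2$. This proves (i).

For (ii), take $\varepsilon=1$, divide the arms by $\sqrt d$, and multiply the parameters by $d^{5/2}$. The arms now have unit Euclidean norm, $\lambda^*=1/d$, and $\beta_1$ is unchanged. All mean rewards are multiplied by $d^2$, so the same coupling gives expected regret at least $d^2T/2$. ∎
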